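# On the Number of Clusters Selected by the Modified k-Spatial Medians Clustering for Uniform Data on a Segment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The modified k-spatial medians clustering of Jhun and Jin selects one of the numbers $1,\dots,K$ by means of a data dependent weight function. For the uniform distribution on a segment all candidates tie in the population, so the consistency theory does not apply. We find the limit law of the selected number $k_n$ in this case, for fixed $K\ge3$ and for $K\to\infty$ with $K=o(n)$. In the latter case there is a transition at $K\asymp(n/\log n)^{1/4}$. Below it, $k_n/K$ is asymptotically uniform. At the transition, its limiting density is proportional to $\sqrt{\sinh(\theta x)/(\theta x)}$, with an explicit $\theta$. Above it, $k_n/K$ tends to one in probability.

*Keywords:* Extreme values; k-spatial medians clustering; Null distribution; Number of clusters.

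## 1. INTRODUCTION

Let $x_1,\dots,x_n$ be a random sample from a distribution $F$ on $R^p$, and put

$$W_{nk}=\min_{a_1,\dots,a_k}\frac1n\sum_{i=1}^n\min_{1\le j\le k}|x_i-a_j|,$$

where $|\cdot|$ is the Euclidean norm. Given an upper bound $K<n$, the procedure of Jhun and Jin (2000) selects the number of clusters by

(i) computing the exponent

$$\varepsilon_n=\frac1{K-1}\sum_{k=2}^K\varepsilon_{nk},\qquad \varepsilon_{nk}=\frac{\log(W_{n1}/W_{nk})}{\log k},$$

and

(ii) taking the smallest $k=k_n$ that minimizes $k^{\varepsilon_n}W_{nk}$ over $1\le k\le K$.

Multiplicative weights for k-means clustering were considered earlier by Marriott (1971), Krzanowski and Lai (1988) and Rost (1995). The power weights were motivated by the uniform distribution, and the first example of Jhun and Jin begins with the uniform distribution on $[0,1]$. Its population cost is $1/(4k)$. The population exponent is therefore 1, and the weighted criterion has the same value for every $k$. Their consistency theorem, which requires a unique optimal $k$, says nothing here. What does the procedure select for the very distribution that motivates its weight?

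Earlier results do not answer this question. Hartigan (1978) and Pollard (1982) gave central limit theorems for k-means with fixed $k$, and Butler (1986) did so for k-medians on the line. Wong (1984) described the first order behavior of univariate k-means clusters as $k$ grows with $n$. Jaffe (2022) proved consistency of an elbow rule when the population choice is unique. Godichon-Baggioni and Surendran (2022) gave an oracle inequality for the cost of additively penalized k-medians. Uniform reference data are used in the gap statistic of Tibshirani et al. (2001). They are also used by Pérez-Reche (2026), who studied the null mean and variance of an elbow statistic at fixed $k$. We know of no limit law for the selected number when the number of tied candidates grows.

In this paper we obtain such laws for the uniform distribution on a segment, with $K=o(n)$. The winning candidate is determined by rare fluctuations of the costs, so central limit theorems are not enough. We need their exact tail asymptotics and their dependence across $k$.

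## 2. THE SELECTED NUMBER OF CLUSTERS

From now on $F$ is uniform on $[0,1]$. This covers every segment in $R^p$, because projecting the centers onto the segment does not increase the cost and the procedure is scale invariant. Along with $k_n$ we consider the smallest minimizer $k_n^\circ$ of $kW_{nk}$ over $k\le K$, which uses the population exponent. Put

$$T_{nk}=-\sqrt{3n}\,\log(4kW_{nk}).$$

Then $k_n^\circ$ maximizes $T_{nk}$. Taking logarithms in (i) and (ii) shows that $k_n$ maximizes

$$J_k=T_{nk}+s_n\log\frac Kk,\qquad s_n=\sqrt{3n}\,(\varepsilon_n-1)=\frac1{K-1}\sum_{l=2}^K\frac{T_{nl}-T_{n1}}{\log l}.\tag{2.1}$$

We begin with fixed $K$. Asymptotic normality is familiar here (Butler, 1986). The covariance is an integral of the type evaluated by Franel (1924).

**Theorem 2.1.** *Let $F$ be uniform on $[0,1]$ and let $K\ge3$ be fixed. Then $(T_{n1},\dots,T_{nK})$ converges in distribution to a centered normal vector $(Z_1,\dots,Z_K)$. With $d=\gcd(k,l)$,*

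$$\operatorname{Cov}(Z_k,Z_l)=\begin{cases}d^4/(kl)^2,& k/d\text{ and }l/d\text{ both odd},\\0,&\text{otherwise}.\end{cases}\tag{2.2}$$

*Moreover, $k_n^\circ$ and $k_n$ converge in distribution to the almost surely unique maximizers of $Z_k$ and of $Z_k-s\log k$ respectively, where $s=(K-1)^{-1}\sum_{l=2}^K(Z_l-Z_1)/\log l$.*

**Proof:** Given in the Appendix. □

### A growing number of candidates

Define

$$\theta_n=K\left(\frac{384\log K}{n}\right)^{1/4},\qquad \psi(x)=\sqrt{\frac{\sinh x}{x}},\qquad I(\theta)=\int_0^1\psi(\theta x)\,dx,$$

with $\psi(0)=1$. Let $\bar\Phi=1-\Phi$ be the standard normal tail. The next two theorems are the main results.

**Theorem 2.2.** *Let $F$ be uniform on $[0,1]$. Suppose that $K\to\infty$ and $\theta_n\to\theta\in[0,\infty)$, and define $y$ by $K\bar\Phi(y)=1$. Then $P(k_n=k_n^\circ)\to1$, and for $0\le x\le1$ and real $t$,*

$$P\left(\frac{k_n}K\le x,\ \ \max_{k\le K}T_{nk}\le y+\frac ty\right)\longrightarrow\frac{\int_0^x\psi(\theta v)\,dv}{I(\theta)}\ \exp\{-I(\theta)e^{-t}\}.$$

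*In particular, $k_n/K$ has the limiting density $\psi(\theta x)/I(\theta)$ on $(0,1)$, which is uniform when $\theta=0$.*

**Proof:** Given in the Appendix. □

**Theorem 2.3.** *Let $F$ be uniform on $[0,1]$. If $\theta_n\to\infty$ and $K/n\to0$, then $k_n/K$ and $k_n^\circ/K$ tend to 1 in probability.*

**Proof:** Given in the Appendix. □

The function $\psi$ arises as follows. A nearly equal partition into $k$ clusters tests the sample against a triangular wave of frequency $k$. Moving the cluster boundaries bends the phase of this wave, at a quadratic cost. At $k=xK$, the freedom to bend multiplies the probability of an extreme fit by $\psi(\theta x)$. This factor is a product over the bending modes $\sin\pi ls$, $l\ge1$.

## 3. EXAMPLES

The two examples below evaluate the limit laws numerically.

**Example 3.1** The data dependent rule returns one cluster only if all the $\varepsilon_{nk}$ are equal, since otherwise one of them exceeds their average. For $K=3$ it returns 2 or 3, each with limiting probability $1/2$. For $K=4$, the bivariate normal orthant formula and (2.2) give the limiting probabilities $0.357$, $0.306$ and $0.338$ for $k_n=2,3,4$.

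The rule $k_n^\circ$ does not treat the tied candidates equally either. For $K=3$, the correlation $1/9$ between $Z_1$ and $Z_3$ gives

$$P(k_n^\circ=2)\to\frac14+\frac1{2\pi}\arcsin\frac59\approx0.344.\qquad□$$

**Example 3.2** Table 3.1 describes the law in Theorem 2.2. The transition is reached at modest values of $K$. For instance, $n=10^6$ and $K=20$ give $\theta_n\approx3.7$. We make no claim about the accuracy of the limit at such sizes. □

Table 3.1 The limit law of $k_n/K$

| $\theta$ | 0 | 2 | 4 | 8 |
|---|---|---|---|---|
| density at 1 divided by density at 0 | 1 | 1.35 | 2.61 | 13.65 |
| $\lim P(k_n>K/2)$ | 0.50 | 0.54 | 0.63 | 0.81 |

## 4. CONCLUSIONS

In an example with two separated groups, Jhun and Jin found the same population choice for every $K$ from 3 to 20. For uniform data on a segment the situation is the opposite. When $K\to\infty$ and $K=o(n)$, the selected number is of order $K$. It is asymptotically uniform over the candidates while $K$ is small compared with $(n/\log n)^{1/4}$. As $K$ passes this order, it moves to the top of the range through an explicit family of laws. Estimating the exponent from the data changes none of these growing-$K$ limits. We have not treated $K$ proportional to $n$, or supports of dimension greater than one.

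## APPENDIX

### Notation and cited results

The letters $c,C$ denote positive constants that may change from line to line. Let $H$ be the space of absolutely continuous $u$ on $[0,1]$ with $u(0)=u(1)=0$ and $\|u\|^2=\int_0^1\dot u^2<\infty$. Note that $\|u\|_2\le\|u\|_\infty\le\|u\|$. A centered Gaussian process $N$ on a subset of $H$, or of $H\times H$, is called *regular* if $E(N(u)-N(v))^2\le C\|u-v\|_\infty^2$. All processes are taken separable.

We use the inequality $\bar\Phi(z+x)\le e^{-zx-x^2/2}\bar\Phi(z)$ for $z,x\ge0$, and the following results.

**(R1)** (Borell, 1975; Kwapień, 1994.) Let $S<\infty$ be the supremum of a Gaussian process with arbitrary means and with variances at most $\sigma^2$. Then $\operatorname{Var}S\le\sigma^2$, and for $x\ge0$,

$$P(S>ES+\sigma x)\le\bar\Phi(x),\qquad P(S<ES-\sigma x)\le e^{-x^2/2}.$$

Also, $P(S>t)\le\bar\Phi(z)$ implies $P(S>t+\sigma x)\le\bar\Phi(z+x)$.

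**(R2)** (Ehrhard, 1983.) For a Gaussian measure $P$, the function $\Phi^{-1}(P(\cdot))$ is concave under Minkowski combinations of convex sets.

**(R3)** A ball of radius $R$ in $H$ or $H\times H$ can be covered by $e^{CR/r}$ sets of $\|\cdot\|_\infty$-diameter at most $r$ (Birman and Solomjak, 1967). By the entropy bound of Dudley (1967), a regular process on a subset of this ball, with variances at most $\sigma^2$, satisfies $E\sup|N|\le C(\sigma+\sqrt{R\sigma})$.

**(R4)** (Csörgő and Révész, 1978.) For each $n$, the uniform empirical quantile function $Q_n$ and a Brownian motion $B$ can be constructed so that, with probability at least $1-Ce^{-c\log^2n}$,

$$\sup_s\left|Q_n(s)-s-n^{-1/2}\{B(s)-sB(1)\}\right|\le n^{-1}\log^2n.$$

**(R5)** (Arratia et al., 1989.) Let indicators $I_k$ be attached to the vertices of a graph, each independent of the family of its non-neighbors. The total variation distance between $\sum I_k$ and the Poisson law with the same mean is at most

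$$2\sum_k(EI_k)^2+2\sum_k\sum_{l\sim k}(EI_k\,EI_l+EI_kI_l).$$

Suppose that $N$ is regular on a subset of $H$ containing 0, and that $N(0)=0$. Apply (R3) to the balls of radii $2^iR$, sum over the shells, and use (R1). This gives, uniformly in $R>0$,

$$\Xi_R:=\sup_u\frac{|N(u)|}{R+R^{-1/2}\|u\|^{3/2}},\qquad P(\Xi_R>x)\le Ce^{-cx^2}.\tag{A.1}$$

Consequently, for $A>0$,

$$0\le\sup_u\{N(u)-A\|u\|^2\}\le(\Xi_{1/A}+\Xi_{1/A}^4)/A.\tag{A.2}$$

### The limiting variational problem

Consider the triangular wave

$$\Lambda(x)=\sqrt3\,\{1-4\operatorname{dist}(x,\mathbb Z)\}=\sum_{j=1,3,\dots}b_j\cos2\pi jx,\qquad b_j=\frac{8\sqrt3}{\pi^2j^2}.$$

Its autocorrelation $\rho(x)=\frac12\sum b_j^2\cos2\pi jx$ equals $1-24x^2+32|x|^3$ for $|x|\le\frac12$. Thus $1-\rho(x)\le24x^2$ for all $x$, and $1-\rho(x)\ge8x^2$ for $|x|\le\frac12$.

Let $\xi_{jl}$ be independent complex normal variables with independent $N(0,\frac12)$ real and imaginary parts. For $u\in H$ put

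$$X(u)=\operatorname{Re}\sum_{j=1,3,\dots}\ \sum_{l\in\mathbb Z}b_jc_{jl}(u)\xi_{jl},\qquad c_{jl}(u)=\int_0^1e^{2\pi i(ju(s)-ls)}ds.\tag{A.3}$$

By Parseval's identity, $EX(u)X(v)=\bar\rho(u-v)$, where $\bar\rho(u)=\int_0^1\rho(u(s))\,ds$. Hence $X$ is regular and has unit variances. Define

$$Y(A)=\sup_{u\in H}\{X(u)-A\|u\|^2\},\qquad\mu(A)=EY(A),$$

$$q(A,z)=\inf\{t:P(Y(A)>t)\le\bar\Phi(z)\}.$$

An elastic phase in a random periodic potential appears in the pinning model of Fukuyama and Lee (1978) and in the forced Burgers equation of E et al. (2000). The choice of scale in Lemma A.1 follows the balancing argument of the former paper.

Since $Y(A)\ge X(0)$, we have $q(A,z)\ge z$. By (A.2), $0\le\mu(A)\le C/A$. By (R1), $q(A,z+x)\le q(A,z)+x$ for $x\ge0$. Therefore, for $z\ge1$,

$$P(Y(A)\ge t)\ge c\bar\Phi(z)\quad\text{implies}\quad q(A,z)\ge t-C/z.\tag{A.4}$$

The variable $Y(A)$ is jointly convex in $A$ and the $\xi_{jl}$. So (R2), applied to finite index sets and followed by a monotone limit, shows that $q(A,z)$ is convex in $A$.

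**Lemma A.1.** *For $z\ge1$ let $g=g(A,z)=\min\{(Az)^{-1/2},A^{-1/3}\}$.*

(a) *If $A\le z$, then $cg-C/z\le q(A,z)-z\le Cg$.*

(b) *For each $\lambda>1$ there is $c_\lambda>0$ such that $q(A,z)-q(\lambda A,z)\ge c_\lambda g$ whenever $z/A$ is large enough.*

(c) *There is $\gamma\in(0,\infty)$ such that $\mu(A)\le\gamma A^{-1/3}$ for all $A$, and $\mu(A)\sim\gamma A^{-1/3}$ as $A\to0$.*

(d) *For $0<\beta\le1$, we have $q(A,z)\ge z\sqrt{1-\beta}+\sqrt\beta\,\mu(A/\sqrt\beta)-C$.*

**Proof.** (a) Put $\bar z=\max(z,A^{-1/3})$ and $m=\sqrt{\bar z/A}$. Then $1\le m\le\bar z^2$, $g=m/\bar z$ and $zg+g^2\ge m$.

For the upper bound let $r=g/\sqrt m$. For $i\ge0$ the ball $U_i=\{A\|u\|^2\le4^ig\}$ has radius $2^imr$. By (R3) it splits into $e^{C2^im}$ pieces of diameter at most $r$, and $E\sup X\le C2^ig$ on each piece. For $M\ge2$, (R1) gives

$$P\Big(\sup_{U_i}X>z+(C+M)2^ig\Big)\le e^{(C-M)2^im}\,\bar\Phi(z).$$

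For large $M$ these probabilities sum to at most $\bar\Phi(z)$. The penalty exceeds $4^{i-1}g$ on $U_i\setminus U_{i-1}$, so $Y(A)\le z+Cg$ outside these events.

For the lower bound let $p=\lceil m\rceil$, and now take $r=\sqrt p/(48\bar z)<1/4$. Let $e_i$ be the tent of height 1 on $[(i-1)/p,i/p]$. For signs $\sigma_i$ put $u_\sigma=r\sum\sigma_ie_i$. Then $A\|u_\sigma\|^2=4Ap^2r^2\le16\bar zr^2$. The covariance formula gives

$$X(u_\sigma)=\bar\rho(u_\sigma)X(0)+N_0+\sum_{i=1}^p\sigma_iN_i,$$

where $X(0),N_0,\dots,N_p$ are independent centered normal variables. Here $\bar\rho(u_\sigma)\ge1-8r^2$ does not depend on $\sigma$, and for $i\ge1$,

$$\operatorname{Var}N_i=\tfrac12\int\{1-\rho(2re_i)\}\ge16r^2/(3p).$$

By the Paley–Zygmund inequality, $P(\sum_{i\ge1}|N_i|\ge r\sqrt p)\ge c$. Require in addition that $X(0)>z$ and $N_0\ge0$. Then, with probability at least $c\bar\Phi(z)$,

$$Y(A)\ge z-24\bar zr^2+r\sqrt p\ge z+g/96.$$

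Now use (A.4).

(b) Let $\lambda<M\le z/A$. Convexity and (a) give

$$q(A,z)-q(\lambda A,z)\ge\frac{\lambda-1}{M-1}\{q(A,z)-q(MA,z)\}\ge\frac{\lambda-1}{M-1}\left(cg-\frac Cz-CM^{-1/3}g\right).$$

Fix a large $M$ and note that $zg\ge(z/A)^{1/3}$.

(c) Consider the same problem on $[0,L]$, with covariance $\int_0^L\rho(u-v)$ and penalty $\int_0^L\dot u^2$. By scaling, its expected supremum is $f(L)=\sqrt L\,\mu(L^{-3/2})$. Restricting to paths that vanish at a given interior point shows that $f$ is superadditive. It is also nonnegative, so $f(L)/L\to\gamma:=\sup_Lf(L)/L$. With $A=L^{-3/2}$ we have $f(L)/L=A^{1/3}\mu(A)$. By (R1), $|\mu(A)-q(A,1)|\le C$, so (a) gives $0<\gamma<\infty$.

(d) Write $X=\sqrt\beta X'+\sqrt{1-\beta}X''$ with independent copies $X',X''$. Choose $u$, depending only on $X'$, within 1 of the supremum of $X'(u)-A\beta^{-1/2}\|u\|^2$. With probability at least $3/4$ its value is at least $\mu(A/\sqrt\beta)-3$. The variable $X''(u)$ is standard normal and independent of $X'$. Now use (A.4). □

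The next lemma is the source of $\psi$. Conditioning on the value at the most favorable point is a standard device for Gaussian extremes (Piterbarg, 1996).

**Lemma A.2.** (a) *For each $\delta\in(0,1)$ there are $c,C$ such that, if $\min(A,z)\ge C$,*

$$P\{Y(A)>z,\ X(0)\le(1-\delta)z\}\le2\exp\{-z^2/2-cz\min(A,z)\}.$$

(b) *If $z\to\infty$ and $24z/A\to\theta^2<\infty$, then $P(Y(A)>z)\sim\psi(\theta)\bar\Phi(z)$.*

**Proof.** (a) Let $\eta=\delta^2/400$. On the event in question, take $u$ with $X(u)-A\|u\|^2>z$. If $\|u\|^2\ge\eta$, then $Y(A/2)>z+A\eta/2$. For large $A$ this has probability at most $\bar\Phi(z+A\eta/4)$. Otherwise $\sup_{\|u\|^2\le\eta}\{X(u)-X(0)\}>\delta z$. This supremum has bounded mean, and the variances are at most $48\eta$. By (R1) the probability is at most $e^{-z^2}$ for large $z$.

(b) First let $\theta>0$, and put $a=A/z$, so that $a\to24/\theta^2$. Define

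$$N(v)=z\{X(v/z)-\bar\rho(v/z)X(0)\},\qquad m(v)=z^2\{1-\bar\rho(v/z)\}.$$

The process $N$ is independent of $X(0)$, vanishes at 0, and is regular uniformly in $z$. Also $0\le m(v)\le24\|v\|_2^2$, and

$$EN(v)N(v')=m(v)+m(v')-m(v-v')-m(v)m(v')/z^2.$$

Given $X(0)=z-t/z$, the event $Y(A)>z$ is the event $G_t>t$, where

$$G_t=\sup_v\{N(v)-(1-t/z^2)m(v)-a\|v\|^2\}.$$

By (a), for any fixed $\delta\in(0,1)$,

$$\frac{P(Y(A)>z)}{\bar\Phi(z)}=(1+o(1))\int_{-\infty}^{\delta z^2}e^{t-t^2/(2z^2)}P(G_t>t)\,dt+o(1).\tag{A.5}$$

Balls of $H$ are compact in $\|\cdot\|_\infty$, and on each of them $m(v)\to24\|v\|_2^2$ uniformly. On each ball the processes $N$ are tight by (R3), and their covariances tend to $48\int vv'$. By (A.1), with probability arbitrarily close to one, only a fixed ball matters for $G_t$. Hence, for fixed $t$, $G_t$ converges in distribution to the corresponding supremum for the limiting linear process. In the basis $\sqrt2\sin\pi ls$ this supremum is

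$$G=\sum_{l\ge1}\sup_{v_l}\left\{\sqrt{48}\,\zeta_lv_l-24\Big(1+\frac{\pi^2l^2}{\theta^2}\Big)v_l^2\right\}=\frac12\sum_{l\ge1}\frac{\theta^2\zeta_l^2}{\theta^2+\pi^2l^2},$$

with independent standard normal $\zeta_l$.

To dominate the integrand, fix $\delta$ so small that $a\|v\|^2/2\ge2\delta m(v)$ for all $v$. For $0<t\le\delta z^2$, the event $G_t>t$ implies

$$\sup_v\frac{N(v)}{t+(1+\delta)m(v)+a\|v\|^2/2}>1.$$

This supremum has mean at most $C/\sqrt t$, by (A.1) with $R=\sqrt t$. Since $\operatorname{Var}N(v)\le2m(v)$, the variances are at most $1/\{2(1+\delta)t\}$. So (R1) gives $P(G_t>t)\le Ce^{-(1+\delta/2)t}$. For $t\le0$ the integrand is at most $e^t$. By dominated convergence, (A.5) tends to

$$\int e^tP(G>t)\,dt=Ee^G=\prod_{l\ge1}\Big(1+\frac{\theta^2}{\pi^2l^2}\Big)^{1/2}=\psi(\theta).$$

The case $\theta=0$ follows because $Y(A)\ge X(0)$ and $Y(A)$ decreases in $A$. □

### Reduction of the sample costs

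For a partition $t=(0=t_0\le\dots\le t_k=1)$, let $\ell_j=t_j-t_{j-1}$ and $d_t(s)=\min_j|s-t_j|$. Optimal clusters on the line are intervals, and the best center for the quantiles in $[t_{j-1},t_j]$ is the value of $Q_n$ at the midpoint. Hence

$$W_{nk}=\min_t\Big\{-\int_0^1Q_n(s)\,\dot d_t(s)\,ds\Big\}.$$

Let $v_t\in H$ interpolate linearly the values $v_t(j/k)=kt_j-j$. Then

$$\|v_t\|^2=k\sum_j(k\ell_j-1)^2,\qquad 4k\int d_t=1+\|v_t\|^2/k^2.$$

Put

$$A_k=\sqrt{3n}/k^2,\qquad f_t=4\sqrt3\,k\Big(\int d_t-d_t\Big).$$

On the event in (R4), integration by parts gives

$$\sqrt{3n}\,(1-4kW_{nk})=\max_t\Big\{\int f_t\,dB-A_k\|v_t\|^2\Big\}+O\Big(\frac{k\log^2n}{\sqrt n}\Big).\tag{A.6}$$

The process $\int f_t\,dB$, indexed by $v_t$, is regular because $\|f_t-f_{t'}\|_2\le4\sqrt3\,\|v_t-v_{t'}\|_\infty$. At $v_t=0$ we have $f_t(s)=\Lambda(ks)$.

**Proof of Theorem 2.1** By (A.2) and (A.6), $T_{nk}=Z_k+o_P(1)$ with $Z_k=\int\Lambda(ks)\,dB(s)$. The covariance of $Z_k$ and $Z_l$ is $\frac12\sum_{jk=j'l}b_jb_{j'}$. Odd solutions $j,j'$ exist only if $k/d$ and $l/d$ are both odd. They are then $j=il/d$ and $j'=ik/d$ with $i$ odd, which gives (2.2).

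The waves $\Lambda(ks)$ have distinct lowest frequencies, so the covariance matrix is nonsingular. Every $Z_i$ has a nonzero coefficient in $s$. Since $K\ge3$, the form $Z_k-Z_l-s\log(k/l)$ is therefore nondegenerate for $k\ne l$. Thus ties have probability zero, and the continuous mapping theorem applies to (2.1). □

Call $k<n$ *moderate* if $k^4\le n\log^{10}n$. For large moderate $k$ we have $A_k\ge(\log k)^{-6}$.

**Lemma A.3.** *For each $n$, the sample and copies $X_1,X_2,\dots$ of $X$ can be constructed with the following properties. Write $Y_k(A)=\sup_u\{X_k(u)-A\|u\|^2\}$ and $Y_k=Y_k(A_k)$.*

(a) *For moderate $k\ge2$, $P(|T_{nk}-Y_k|>1/\log k)\le Ce^{-c\log^2k}$.*

(b) *For each $K\ge3$ there is a graph on $\{1,\dots,K\}$, with degrees at most $C(\log K)^C$, such that each $X_k$ is independent of the family of its non-neighbors.*

(c) *$\operatorname{Cov}(X_k(0),X_l(0))\le1/9$ for $k\ne l$.*

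**Proof.** Use (R4), and let $\xi_m=\int e^{2\pi ims}dB(s)$ for $m\ge1$. These variables are independent, and have the law of the $\xi_{jl}$. Put $\lambda=\log k$ and $L=\lceil\lambda^{70}\rceil$. For $k$ above a suitable absolute constant we have $L<k$. For such $k$ define $X_k$ by (A.3), using $\xi_{jk+l}$ in place of $\xi_{jl}$ when $j,|l|\le L$, and new independent variables otherwise. The indices $jk+l$ are positive and distinct, so $X_k$ is a copy of $X$. For the remaining $k$ take independent copies.

Join two indices when their fields share some $\xi_m$. Counting the possible pairs $(j,l)$ for the two fields gives (b). The covariance in (c) is a partial sum of the positive series for (2.2), so it is at most $1/9$.

For (a) we may assume that $k$ is large, and we discard events of probability at most $Ce^{-c\lambda^2}$. Put $\bar X(u)=\int\Lambda(ks+u(s))\,dB(s)$ and $R=\lambda^{15}$. We compare the suprema, with penalty $A_k\|\cdot\|^2$, of the three regular processes $\int f_t\,dB$, $\bar X$ and $X_k$.

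*Localization.* By (A.1), an index $u$ that does at least as well as 0 satisfies $A_k\|u\|^2\le\lambda(1+\|u\|^{3/2})$. Since $A_k\ge\lambda^{-6}$, each supremum may be restricted to indices with $\|u\|\le R$ and $A_k\|u\|^2\le R^2$. Each supremum is also at most $R^2$ in absolute value.

*Partitions and phases.* Suppose that $\max_j|k\ell_j-1|\le2R/\sqrt k$, as is the case when $\|v_t\|\le R$. Let $u_t$ interpolate linearly the values $u_t(t_j)=j-kt_j$. On the $j$th cell, $d_t(s)=\ell_j\operatorname{dist}(ks+u_t(s),\mathbb Z)$. Therefore

$$\|f_t-\Lambda(k\,\cdot+u_t)\|_\infty=O(R/\sqrt k),$$

$$\|u_t\|^2=\sum_j(k\ell_j-1)^2/\ell_j=\{1+O(R/\sqrt k)\}\|v_t\|^2.$$

Conversely, let $\|u\|\le R$, and for $0<j<k$ let $t_j$ be the first solution of $ks+u(s)=j$. Then $u_t$ is the linear interpolant of $u$, so $\|u_t\|\le\|u\|$. It follows that $(k\ell_j-1)^2\le R^2\ell_j$. This gives $|k\ell_j-1|\le2R/\sqrt k$ and $\|u-u_t\|_\infty=O(R/\sqrt k)$.

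Thus every relevant index of either problem has a partner in the other problem whose penalty is larger by at most $CR^3/\sqrt k$. The pair satisfies $\|v_t\|,\|u\|\le2R$ and $\|f_t-\Lambda(k\,\cdot+u)\|_\infty\le CR/\sqrt k$. Apply (R3) and (R1) to $\int f_t\,dB-\bar X(u)$ on the set of such pairs. This shows that the first two suprema differ by $O(k^{-1/5})$.

*Truncation.* Since $u(0)=u(1)$, we have $\sum_ll^2|c_{jl}(u)|^2=j^2\|u\|^2$. Both $\bar X(u)$ and $X_k(u)$ equal $\operatorname{Re}\sum_{j,|l|\le L}b_jc_{jl}(u)\xi_{jk+l}$ plus a remainder. For $\|u\|\le R$, each remainder has standard deviation at most

$$\sum_{j>L}b_j+\sum_{j\le L}b_j\,jR/L\le CRL^{-1/2}\le C\lambda^{-20}.$$

By (R3) and (R1), $|\bar X-X_k|\le C\lambda^{-5/2}$ on this ball.

Finally, the remainder in (A.6) is $o(1/\lambda)$. So is the error $O(R^4/\sqrt n)$ made in passing to the logarithm. □

We record two consequences. Summing (a) over large $k$, and using tightness for each fixed $k$, gives

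$$\max_{k\text{ moderate}}\ \log(k+1)\,|T_{nk}-Y_k|=O_P(1).\tag{A.7}$$

By (c), $P(X_k(0)+X_l(0)>1.8z)\le e^{-0.7z^2}$ for $k\ne l$. Together with Lemma A.2(a) for $\delta=0.1$, this gives

$$P\{Y_k(A)>z,\ Y_l(A)>z\}\le5\exp\{-z^2/2-cz\min(A,z)\}\tag{A.8}$$

whenever $k\ne l$ and $\min(A,z)\ge C$.

Values of $k$ that are not moderate are handled by cutting the sample into blocks. The following lemma is needed only for Theorem 2.3.

**Lemma A.4.** *If $K$ is not moderate and $K/n\to0$, then*

$$\max_{k\le K}|T_{nk}-\gamma A_k^{-1/3}|=o_P(A_K^{-1/3}).$$

**Proof.** Uniformly over moderate $k$, (A.7) and (R1) give $T_{nk}=\mu(A_k)+O_P(\sqrt{\log n})$. Since $A_K^{-1/3}\ge c\log^{5/3}n$, Lemma A.1(c) settles these $k$.

Let $k\le K$ be not moderate, and fix $\eta>0$. Put $h=n/k$, $\omega=(3h)^{-2/3}$ and $k_0=\lceil h^{1/3}\log^3h\rceil$. Then $h$ is large and $k_0\le k$. Write $k=\sum\kappa_i$ with integers $\kappa_i\in[k_0,2k_0]$.

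Let $E_0,E_1,\dots$ be independent standard exponential variables. Define

$$V(a,x,\kappa)=\min\sum_{a<i<a+x}E_i\min_j|i-\tau_j|,$$

where the outer minimum is over integers $a=\tau_0\le\dots\le\tau_\kappa=a+x$. The exponential representation of uniform spacings gives

$$V(0,n,k)=n(E_0+\dots+E_n)W_{nk}.\tag{A.9}$$

Let $\kappa\in[k_0,2k_0]$ and write $x=\alpha\kappa h$. Suppose first that $\frac12\le\alpha\le200$. Then $\kappa^4/x\asymp\log^9h$. So $\kappa$ is moderate for the sample size $x$, and the corresponding $A^{-1/3}$ is of order $\log^{3/2}h$. Apply Lemma A.3(a), Lemma A.1(c) and (R1) to $T_{x\kappa}$, and Bernstein's inequality to the sum in (A.9), allowing standardized deviations of size $\log h$. With probability at least $1-Ce^{-c\log^2h}$,

$$V(a,x,\kappa)=\tfrac14\kappa h^2\{\alpha^2-(\gamma+o(1))\,\omega\,\alpha^{4/3}\},\tag{A.10}$$

where the $o(1)$ term is uniform as $h\to\infty$. Since $(\alpha-1)^2-C\omega|\alpha-1|\ge-C'\omega^2$, (A.10) implies

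$$V(a,x,\kappa)\ge V_0(x,\kappa):=\tfrac12hx-\tfrac14\kappa h^2\{1+(\gamma+\eta)\omega\}.$$

For $\alpha<\frac12$ this inequality is trivial, as $V_0<0$. For $\alpha>200$ it holds with probability at least $1-e^{-cx}$. Indeed, with that probability at least $x/2$ of the $E_i$ exceed $\frac12$, whereas fewer than $x/8$ integers lie within $5h$ of any $\kappa+1$ points.

Sum $(V_0-V)_+$ over all $0\le a\le n$, all $x$ and all $\kappa\in[k_0,2k_0]$. For large $h$ the sum has mean at most $nh^{-2}$, so it is at most $n$ with probability at least $1-h^{-2}$. Cut an optimal partition into consecutive groups of $\kappa_i$ clusters. Since $V_0$ is linear, on this event

$$V(0,n,k)\ge\tfrac14nh\{1-(\gamma+\eta)\omega\}-n.$$

For the upper bound, cut at the integers $\lfloor h(\kappa_1+\dots+\kappa_i)\rfloor$. By (A.10), the bound $V\le x\sum E_i$ and the Cauchy–Schwarz inequality, the excess of the $i$th block cost over $\frac14\kappa_ih^2\{1-(\gamma-\eta)\omega\}$ has mean at most $h^{-2}$. So with probability at least $1-h^{-2}$,

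$$V(0,n,k)\le\tfrac14nh\{1-(\gamma-\eta)\omega\}+n.$$

Now $1/h=o(\omega)$, $n^{-1/2}\log n=o(\omega)$ and $\sqrt{3n}\,\omega=A_k^{-1/3}$. Hence (A.9) yields

$$P(|A_k^{1/3}T_{nk}-\gamma|>2\eta)\le Ch^{-2}.$$

Group the values of $k$ according to $\lfloor n/k\rfloor$, and apply this bound to the two extreme members of each group. The failure probabilities sum to $O(K/n)$. Within a group, $k$ varies by a factor $1+O(1/h)=1+o(\omega)$ and $W_{nk}$ is monotone. This gives the required uniformity. □

### Proofs of the main theorems

Let $K\bar\Phi(y)=1$, so that $0\le2\log K-y^2=O(\log y)$. Suppose that $K\to\infty$ is moderate. We have $E|Y_k-\mu(A_k)|\le1$ and $0\le\mu(A_k)\le\gamma A_K^{-1/3}(k/K)^{2/3}$. Hence (2.1) and (A.7) give

$$|s_n|\log K\le\{\tfrac35+o(1)\}\gamma A_K^{-1/3}+O_P(1).\tag{A.11}$$

The arguments below also hold with $s_n$ replaced by 0, and so they cover $k_n^\circ$.

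**Proof of Theorem 2.2** Here $K$ is moderate and $24y/A_K\to\theta^2$. Lemma A.2(b), applied along subsequences, shows that for fixed $t$ and uniformly in $k\le K$,

$$K\,P(Y_k>y+t/y)=\psi(\theta k/K)\,e^{-t}+o(1).$$

Since $Y_k\le Y_k(A_K)$ and $A_K\ge cy$, (A.8) shows that two given indices both exceed this level with probability $O(K^{-1-c})$.

Consider the points $(k/K,\ y(Y_k-y))$, $k\le K$. By (R5) and Lemma A.3(b), their number in any finite union of rectangles bounded below is asymptotically Poisson, and the means converge. By Kallenberg's criterion (Leadbetter et al., 1983, Appendix), the points converge to a Poisson process on $[0,1]\times(-\infty,\infty]$ with intensity

$$\psi(\theta x)\,e^{-t}\,dx\,dt.$$

This process almost surely has a unique highest point, with $x>0$. The coordinates of that point have the joint law stated in the theorem.

It remains to replace $Y_k$ by $J_k$. By (A.7) and (A.11), uniformly in $k\le K$,

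$$|J_k-Y_k|\le O_P(1)\,\frac{1+\log(K/k)}{y^2}.$$

For fixed $\delta>0$ and $k\ge\delta K$, this is $o_P(1/y)$. For $k<\delta K$ put

$$z_k=y+\frac ty-\frac{1+\log(K/k)}{4y},$$

which lies in $[y/2,2y]$ for large $K$. With probability tending to one, $J_k>y+t/y$ implies $Y_k>z_k$ for all such $k$. By Lemma A.2(b),

$$\sum_{k<\delta K}P(Y_k>z_k)\le C\sum_{k<\delta K}\bar\Phi(z_k)\le\frac{Ce^{-t}}K\sum_{k<\delta K}(K/k)^{1/4}\le Ce^{-t}\delta^{3/4}.$$

Let $n\to\infty$, then $\delta\to0$, and then $t\to-\infty$. It follows that $Y_k$, $J_k$ and $T_{nk}$ have the same maximizer with probability tending to one, and that their maxima differ by $o_P(1/y)$. □

**Proof of Theorem 2.3** Fix $\delta\in(0,0.1)$. We show that $P(k_n\le(1-2\delta)K)\to0$, passing to subsequences where convenient.

Suppose first that $K$ is not moderate. Lemma A.4 and (2.1) give, uniformly in $k\le K$,

$$\frac{J_k}{\gamma A_K^{-1/3}}=\Big(\frac kK\Big)^{2/3}+\frac35\,\frac{\log(K/k)}{\log K}+o_P(1).$$

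Up to $o_P(1)$, this equals 1 at $k=K$. It is at most $3/5$ for $k\le K/\log K$, and at most $(1-2\delta)^{2/3}$ for $K/\log K<k\le(1-2\delta)K$. The claim follows in this case.

Now let $K$ be moderate. The assumption $\theta_n\to\infty$ means that $y/A_K\to\infty$. Put

$$A'=\frac{A_K}{(1-\delta)^2},\quad A''=\frac{A_K}{(1-2\delta)^2},\quad q'=q(A',y),\quad q''=q(A'',y),\quad \Delta=\frac{q'-q''}4.$$

Let $g=g(A_K,y)$. By Lemma A.1(b), $\Delta\ge cg$, and therefore $y\Delta\ge c(y/A_K)^{1/3}\to\infty$.

*Step 1: the lower candidates.* For $k\le(1-2\delta)K$ we have $Y_k\le Y_k(A'')$. By (R1),

$$P\Big(\max_{k\le(1-2\delta)K}Y_k>q''+\Delta\Big)\le K\bar\Phi(y+\Delta)\le e^{-y\Delta}\to0.$$

*Step 2: the upper candidates.* Let $S$ count the $k\in[(1-\delta)K,K]$ with $Y_k(A')>q'-\Delta$. Put $\Delta_1=\min(\Delta/2,1)$. Since $q(A',y-\Delta_1)>q'-\Delta$,

$$ES\ge\delta K\bar\Phi(y-\Delta_1)\ge\delta e^{y\Delta_1/2}\to\infty.$$

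If $A_K\le\sqrt y$, then $y\Delta_1\ge cy^{1/6}$, so $ES$ exceeds every power of $\log K$. In this case we use the bound $\operatorname{Var}S\le C(\log K)^CES$ from Lemma A.3(b). If $A_K>\sqrt y$, then (A.8) and $q'-\Delta\ge y$ give

$$\operatorname{Var}S\le ES+CK(\log K)^Ce^{-y^2/2-cy^{3/2}}=ES+o(1).$$

In both cases Chebyshev's inequality gives $P(S>0)\to1$. Hence $\max_{(1-\delta)K\le k\le K}Y_k>q'-\Delta$ with probability tending to one.

*Step 3: the estimated exponent.* Let $K_0=Ke^{-2\sqrt y}$. Since $A_K\le y$, we have $1+A_K^{-1/3}\le2yg$. So (A.7) and (A.11) give

$$\max_{K_0\le k\le K}|J_k-Y_k|=O_P(g/\sqrt y)=o_P(\Delta).$$

By Steps 1 and 2, with probability tending to one,

$$k_n\notin[K_0,(1-2\delta)K]\qquad\text{and}\qquad\max_{k\le K}J_k>q''\ge y.$$

*Step 4: the candidates below $K_0$.* It remains to show that, with probability tending to one, $J_k<q''$ for all $k<K_0$. For these $k$ we have $A_k\ge A_Ke^{4\sqrt y}\ge\log K$, so $\mu(A_k)\le C/\log K$. Thus, uniformly,

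$$T_{nk}\le Y_k-\mu(A_k)+O_P(1)/\log(k+1).$$

Put $t_k=(2\log k+\sqrt y)^{1/2}$. For fixed $M$, (R1) gives

$$\sum_{k<K_0}P\Big\{Y_k-\mu(A_k)>t_k-\frac M{\log(k+1)}\Big\}\le e^{-\sqrt y/2+CMy^{1/4}}\sum_{k\le K}\frac1k\to0.$$

So with probability tending to one, $T_{nk}\le t_k$ for all $k<K_0$. Write $t_k=y\sqrt{1-\beta_k}$. For large $K$,

$$0<\beta_k<1,\qquad\log(K/k)\le\beta_ky^2,\qquad\frac{\log(K/k)}{\log K}\le\beta_k+o(1).$$

Let $\nu=\gamma A_K^{-1/3}$. If $\nu/y\to0$, then $s_n=o_P(1/y)$ by (A.11). With probability tending to one, for all $k<K_0$,

$$J_k\le y-\beta_ky/2+|s_n|\beta_ky^2<y\le q''.$$

Otherwise we may assume that $y/\nu\to w\in[0,\infty)$. Then (A.11) gives

$$\max_{k<K_0}J_k/\nu\le\max_{0\le\beta\le1}\{w\sqrt{1-\beta}+\tfrac35\beta\}+o_P(1).$$

On the other hand, Lemma A.1(c) and (d), with $(1-2\delta)^{2/3}>\frac45$, give

$$\liminf q''/\nu\ge\sup_{0<\beta\le1}\{w\sqrt{1-\beta}+\tfrac45\beta^{2/3}\}.$$

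This supremum is strictly larger than the preceding maximum. That is clear if the maximum is attained at some $\beta>0$. If not, the maximum equals $w$, while the expression in the supremum exceeds $w$ for small $\beta$. This completes Step 4 and the proof. □
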